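# The Littlestone and proper repair dimensions of a random class: exact values for almost all classes, critical densities, and the halving bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint distribution of the Littlestone dimension $\mathrm{Ldim}$ and the proper repair dimension $\mathrm{PRD}$ has been tabulated for binary concept classes on at most five points. We determine its limit: all but an $O(1/n)$ fraction of the classes on $n$ points have $\mathrm{Ldim}=n-2$ and $\mathrm{PRD}=n-1$. Thus almost every class separates the two dimensions.

We then let $\mathcal H$ contain each concept independently with probability $p$. There are constants $1=p_0>p_1>p_2>\cdots$, with $2^kp_k\to1$, such that for fixed $p\in(p_k,p_{k-1})$ the Littlestone dimension equals $n-k$ with high probability. For every $p=p(n)$ with $p2^n\to\infty$, it is with high probability within $2$ of the halving bound $\lfloor\log_2|\mathcal H|\rfloor$. If $p\to0$ and $p2^n\ge\log_2(1/p)$, then with high probability $\mathrm{PRD}-\mathrm{Ldim}$ lies between $(1-o(1))\log_2\log_2(1/p)$ and $O(\log^2n)$. The main tool is a lemma which finds, in a class of deficient Littlestone dimension, either a local obstruction or several disjoint subcubes that are themselves deficient.

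## 1. Introduction

**The two dimensions.** A *class* on $n$ points is a set $V\subseteq C_n=\{0,1\}^{[n]}$ of *concepts*. Put $V_{x,b}=\{h\in V:h(x)=b\}$, and say that $x$ *splits* $V$ if $V_{x,0}$ and $V_{x,1}$ are both nonempty. We give both dimensions the value $-1$ on the empty class and $0$ on singletons. For $|V|\ge2$, with $x$ ranging over the points that split $V$,

$$\mathrm{Ldim}(V)=1+\max_x\min_b\mathrm{Ldim}(V_{x,b}),\qquad \mathrm{PRD}(V)=1+\min_{h\in V}\max_x\mathrm{PRD}(V_{x,1-h(x)}).$$

The first is the optimal mistake bound of a deterministic online learner [3]. The second, defined by Li [2], is the optimal number of changes of hypothesis for a deterministic learner that must always hold a consistent member of the class. Logarithms are to base $2$ unless written $\ln$.

**What is known.** The halving algorithm gives $\mathrm{Ldim}(V)\le\lfloor\log|V|\rfloor$ for nonempty $V$ [3], and $\mathrm{Ldim}(V)\le\mathrm{PRD}(V)\le|V|-1$ by [2]. Hanneke, Livni and Moran [4] bound the proper mistake bound in terms of $\mathrm{Ldim}$ and the dual Helly number.

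Our starting point is [1], which shows that $\mathrm{PRD}(V)\le n$, with equality only for $V=C_n$, and gives a census of the pair $(\mathrm{Ldim},\mathrm{PRD})$ for $n\le5$. For $n=3,4,5$ the most common pair is $(n-1,n-1)$, and most classes have $\mathrm{Ldim}=\mathrm{PRD}$.

For random classes, earlier work concerns the VC dimension. Ycart and Ratsaby [5] find thresholds for shattering sets of a given size, and Rodgers and Sahay [6] treat the translates of a random subset of a group.

**What remains open.** These results do not say where the census concentrates as $n$ grows. Nor do they say whether the halving bound is typically sharp up to an additive constant. Shattering cannot decide this. For a uniformly random class, a union bound shows that with probability tending to $1$ no set of more than $n-\lfloor\log n\rfloor$ points is shattered. A nearly optimal mistake tree must therefore choose its points adaptively.

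**What is proved here.** Let $\mathcal H(n,p)$ contain each concept of $C_n$ independently with probability $p$. Thus $\mathcal H(n,\frac12)$ is a uniformly random class. We write *whp* for "with probability tending to $1$ as $n\to\infty$".

- **Almost all classes** (Theorem 4.1): a $1-O(1/n)$ fraction of the classes on $n$ points have $(\mathrm{Ldim},\mathrm{PRD})=(n-2,n-1)$.
- **Critical densities** (Theorem 5.1): for each fixed $k\ge1$, the property $\mathrm{Ldim}\ge n-k$ has a sharp threshold at a constant $p_k\in(0,1)$. Moreover $2^kp_k\to1$ as $k\to\infty$.
- **The halving bound** (Corollary 5.3): if $p2^n\to\infty$, then whp $\mathrm{Ldim}\ge\lfloor\log|\mathcal H|\rfloor-2$. If also $p\to0$, then whp $\mathrm{Ldim}\ge\lfloor\log((1-\varepsilon)|\mathcal H|)\rfloor$ for each fixed $\varepsilon\in(0,1)$.
- **Sparse classes** (Theorem 6.1): if $p\to0$ and $p2^n\ge\log(1/p)$, then whp $\mathrm{PRD}-\mathrm{Ldim}$ is at least $(1-o(1))\log\log(1/p)$ and at most $O(\log^2n)$.

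The recursion for $\mathrm{Ldim}(\mathcal H(n,p))$ is a minimax game with random outcomes. On a tree such games are solved by independence, as in Pearl's model [7]; see [8] for a model on a graph that is not a tree. Here the positions are subcubes, and they overlap heavily. Lemma 3.2 recovers independence by extracting disjoint subcubes from a lost position.

**Scope.** The proofs are combinatorial and probabilistic, and use only the recursions above. We do not compute the constants $p_k$, and the two bounds on the gap for sparse classes do not match.

## 2. Preliminaries

Write $e_x$ for the $x$th unit vector and $\oplus$ for addition modulo $2$. The *weight* of a concept is its number of ones. For $B\subseteq[n]$ and $z\in C_n$, let $Q(B,z)$ be the subcube of concepts that agree with $z$ outside $B$. Its *free* coordinates are those in $B$. We regard $V\cap Q(B,z)$ as a class on $B$, which changes neither dimension.

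A *decision tree of depth $d$* is a complete binary tree that queries $d$ distinct coordinates on each path. Its leaves partition $C_n$ into $2^d$ subcubes.

**Proposition 2.1.** *Let $V\subseteq C_n$ be nonempty.*

1. *$\mathrm{Ldim}(V)\ge d$ if and only if some decision tree of depth $d$ has every leaf meeting $V$. Hence $\mathrm{Ldim}$ is increasing in $V$, is invariant under translations and coordinate permutations, and does not increase when coordinates are deleted.*
2. *If $x$ splits $V$, then $\mathrm{PRD}(V)\ge1+\min_b\mathrm{PRD}(V_{x,b})$.*
3. *$\mathrm{PRD}(V\cap Q)\le\mathrm{PRD}(V)$ for every subcube $Q$.*
4. *$\mathrm{PRD}(V)\le n$, with equality only for $V=C_n$.*

Items (1) and (2) follow by unwinding the recursions. Item (3) is [2, Lemma 2.3], applied repeatedly, and item (4) is [1, Theorems 3.1 and 4.3].

The next lemma is the standard lower bound by the dual Helly number; see [4] for its history.

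**Lemma 2.2.** *Let $\emptyset\ne J\subseteq[n]$ and $z\in C_n$. Suppose that no member of $V$ agrees with $z$ on $J$, but for each $y\in J$ some member agrees with $z$ on $J\setminus\{y\}$. Then $\mathrm{PRD}(V)\ge|J|-1$.*

*Proof.* The class is nonempty, which settles $|J|=1$. If $|J|\ge2$ and $h\in V$, choose $y\in J$ with $h(y)\ne z(y)$. The hypothesis holds for $V_{y,z(y)}$ and $J\setminus\{y\}$, so induction applies. □

We use two published probabilistic results.

**Theorem 2.3** (Finner [9]). *Let $f_1,\dots,f_s$ be nonnegative functions of finitely many independent random variables, and let $0<\alpha\le1$. If each variable is an argument of at most $1/\alpha$ of the functions, then $\mathbb E\prod_if_i^{\alpha}\le\prod_i(\mathbb Ef_i)^{\alpha}$.*

**Theorem 2.4** (Friedgut and Kalai [10, Theorem 2.1]). *There is an absolute constant $c$ with the following property. Let $A$ be an increasing family of subsets of an $N$-element set, invariant under a transitive permutation group, and let $0<\delta<\frac12$. If a random subset of density $p'$ lies in $A$ with probability greater than $\delta$, then a random subset of density $p\ge p'+c\log(1/(2\delta))/\log N$ lies in $A$ with probability greater than $1-\delta$.*

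## 3. The fan inequality

Fix an integer $k\ge1$ and a class $\mathcal H\subseteq C_n$.

**Definition 3.1.** A subcube $Q$ of dimension $j\ge k$ is *thin* if $\mathrm{Ldim}(\mathcal H\cap Q)<j-k$. A *$j$-fan*, for $k\le j\le n-2$, is a subcube $Q(B,z)$ with $|B|=j$ such that

- $Q(B,z)$ is not thin, and
- for every $x\notin B$, both $Q(B\cup\{x\},z)$ and $Q(B,z\oplus e_x)$ are thin.

We call $Q(B,z)$ the *hub* and the $n-j$ subcubes $Q(B,z\oplus e_x)$ the *arms*. The hub and the arms are pairwise disjoint.

A subcube of dimension $k$ is thin exactly when it misses $\mathcal H$. If a thin subcube has larger dimension and is halved along any free coordinate, then at least one half is thin, by the recursion for $\mathrm{Ldim}$.

**Lemma 3.2.** *Let $k\le m<n$ and suppose that $C_n$ is thin. Then either there is a concept $z$ such that all $m$-dimensional subcubes through $z$ are thin, or there is a $j$-fan with $m\le j\le n-2$.*

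*Proof.* For each $x$ choose a bit $z(x)$ such that the half-cube $\{h:h(x)=z(x)\}$ is thin. Then all subcubes through $z$ of dimension at least $n-1$ are thin.

Suppose that some $m$-dimensional subcube through $z$ is not thin. Take an inclusion-maximal $B$ with $|B|\ge m$ for which $Q(B,z)$ is not thin. Then $|B|\le n-2$. For $x\notin B$, the subcube $Q(B\cup\{x\},z)$ is thin by maximality. Its halves along $x$ are $Q(B,z)$ and $Q(B,z\oplus e_x)$. The first is not thin, so the second is. □

Now take $\mathcal H=\mathcal H(n,p)$. Let $F_j$ be the probability that a given $j$-dimensional subcube is thin; it depends only on $j$, $k$ and $p$. Let $S_{n,m}$ be the probability that all $m$-dimensional subcubes through $0$ are thin. Let $T_{n,j}$ be the probability that a $j$-fan exists.

**Corollary 3.3.** *We have $F_{j+1}\le2F_j$ for $j\ge k$. For $k\le m\le n-2$,*

$$F_n\le2^nS_{n,m}+\sum_{j=m}^{n-2}T_{n,j},\tag{1}$$

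*where*

$$T_{n,j}\le\binom nj(2F_j)^{n-j},\qquad T_{n,n-2}\le n(n-1)F_{n-2}^2.\tag{2}$$

*Proof.* The first claim holds because one of two halves is thin, and (1) follows from Lemma 3.2. There are $\binom nj2^{n-j}$ possible hubs, and the arms of each are thin independently. When $j=n-2$, the four hubs with a given $B$ have only two distinct pairs of arms, which saves a factor of $2$. □

Each fan term is at least quadratic in an earlier probability. This is what lets small values of $F_j$ propagate to all higher dimensions.

## 4. Almost all classes

**Theorem 4.1.** *The fraction of classes $\mathcal H\subseteq C_n$ with $\mathrm{Ldim}(\mathcal H)=n-2$ and $\mathrm{PRD}(\mathcal H)=n-1$ is $1-O(1/n)$.*

Throughout this section $\mathcal H=\mathcal H(n,\frac12)$. By Proposition 2.1(4), the theorem follows from the next three propositions.

**Proposition 4.2.** *For every $n\ge2$, $\Pr[\mathrm{Ldim}(\mathcal H)<n-2]\le3/(8n^2)$.*

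*Proof.* We bound $F_n$ for $k=2$ and $p=\frac12$.

*Dimensions at most 4.* A class has $\mathrm{Ldim}\le0$ exactly when it has at most one member. So $F_2=1/16$ and $F_3=9/256$. A class $V$ has $\mathrm{Ldim}\le1$ exactly when

$$\min(|V_{x,0}|,|V_{x,1}|)\le1\quad\text{for every }x.\tag{3}$$

Condition (3) always holds if $|V|\le3$. If $|V|\ge4$, it says that $V$ has a unique majority vector and that the members differ from this vector on pairwise disjoint sets.

On three points, these sets must be $\emptyset$ and the three singletons, which gives $8$ classes. On four points they are the four singletons, with or without $\emptyset$, or else $\emptyset$ and three disjoint nonempty sets. This gives $2+10$ choices for each of $16$ majority vectors. Hence

$$F_4=\frac{1+16+120+560+192}{65536}=\frac{889}{65536}<0.0136.$$

The proposition therefore holds for $n\le4$.

*Sharper bounds for small fans.* For $n\ge5$ we use (1) with $m=2$. All squares through $0$ are thin exactly when $\mathcal H$ has no concept of weight at most $2$. Thus

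$$2^nS_{n,2}=2^{-1-\binom n2}.$$

The hub of a $2$-fan meets $\mathcal H$ and lies in a thin $3$-cube. It therefore contains exactly one member, which has probability $\frac14$. Consequently

$$T_{n,2}\le\frac14\binom n2\,8^{2-n}.\tag{4}$$

The hub of a $3$-fan contains at least two members. These satisfy (3), because the hub lies in a thin $4$-cube. There are $28$ such configurations with two members and $56+8=64$ with more. An arm contains at most one member, so it has at most $9$ configurations.

If the hub has at least three members, then at least two of its free coordinates split them. Apply (3) to the union of the hub and one arm. A member of the arm must take the hub's majority value at both of these coordinates. So the arm has at most $3$ configurations, including the empty one. With $r=n-3$, we obtain

$$T_{n,3}\le\binom n3\,2^r\,\frac{28\cdot9^r+64\cdot3^r}{256^{r+1}}.\tag{5}$$

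*Dimensions 5 to 9.* The table evaluates (1), using (4), (5) and, for $j\ge4$, the better bound in (2). Entries are in units of $10^{-5}$. They are rounded up, except in the last column, which is rounded down. Each row uses $F_4\le0.0136$ and the bounds from earlier rows.

| $n$ | $2^nS_{n,2}$ | $T_{n,2}$ | $T_{n,3}$ | $T_{n,4}$ | $T_{n,5}$ | $T_{n,6}$ | $T_{n,7}$ | $F_n\le$ | $3/(8n^2)$ |
|---|---|---|---|---|---|---|---|---|---|
| 5 | 49 | 489 | 679 | | | | | 1220 | 1500 |
| 6 | 2 | 92 | 83 | 555 | | | | 740 | 1041 |
| 7 | 1 | 17 | 10 | 71 | 626 | | | 730 | 765 |
| 8 | 1 | 3 | 2 | 4 | 82 | 307 | | 400 | 585 |
| 9 | 1 | 1 | 1 | 1 | 5 | 28 | 384 | 430 | 462 |

*Dimensions at least 10.* Let $n\ge10$ and assume the bound in all smaller dimensions. Put

$$t(n,r)=\frac{8n^2}{3}\binom nr\left(\frac{3}{4(n-r)^2}\right)^r.$$

The first term of (1), multiplied by $8n^2/3$, is less than $0.001$. So (1) and (2) give

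$$\frac{8n^2}{3}F_n\le0.001+\frac12t(n,2)+\sum_{r=3}^{n-2}t(n,r).\tag{6}$$

For fixed $r\ge2$, the function $t(n,r)$ is decreasing in $n>r$. Indeed, up to a constant it is the product of $(n-r)^{2-r}$ and $r+2$ factors of the form $(n-i)/(n-r)$ with $i<r$. We may therefore replace $n$ by $\max(10,r+2)$ in each term of (6).

We have $\frac12t(10,2)<0.825$. For $r=3,\dots,8$, the values $t(10,r)$ are less than

$$0.115,\quad0.011,\quad0.002,\quad0.001,\quad0.001,\quad0.019.$$

Finally, $t(11,9)<0.0051$, and for $r\ge9$,

$$\frac{t(r+3,r+1)}{t(r+2,r)}=\frac{3(r+3)^3}{16(r+2)^2(r+1)}<\frac13.$$

The terms with $r\ge9$ thus sum to less than $0.008$. The right side of (6) is at most $0.983$, which completes the induction. □

About half of all classes have at least $2^{n-1}$ members, so the halving bound does not exclude $\mathrm{Ldim}=n-1$. The obstruction is that the surplus over $2^{n-1}$ is too small to be shared among many subcubes.

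**Proposition 4.3.** $\Pr[\mathrm{Ldim}(\mathcal H)\ge n-1]=O(n^{-2})$.

*Proof.* Let $n$ be large, let $J$ be the power of two in $[n^5,2n^5)$, and put $M=2^n/J$ and $D=\lfloor n2^{n/2}\rfloor$. By Chebyshev's inequality, $|\mathcal H|\le2^{n-1}+D$ except with probability at most $1/(4n^2)$.

Suppose that this bound holds and that $\mathrm{Ldim}(\mathcal H)\ge n-1$. The first $\log J$ levels of a witnessing tree partition $C_n$ into $J$ subcubes of size $M$. Each contains at least $M/2$ members. The excesses over $M/2$ are nonnegative integers with sum at most $D$.

There are at most $n^J$ trees of depth $\log J$, and at most $\binom{D+J}{J}\le(2eD/J)^J$ such vectors of excesses. For a fixed tree, each vector occurs with probability at most $M^{-J/2}$, since $\binom{M}{M/2}2^{-M}\le M^{-1/2}$. The total probability is at most

$$\left(\frac{2enD}{J\sqrt M}\right)^J\le\left(\frac{2en^2}{\sqrt J}\right)^J\le\left(\frac{2e}{\sqrt n}\right)^J=o(n^{-2}).\qquad\square$$

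**Proposition 4.4.** $\Pr[\mathrm{PRD}(\mathcal H)<n-1]=O(1/n)$.

*Proof.* Call $z$ an *$x$-centre* if $z$ and $z\oplus e_x$ are not in $\mathcal H$, while $z\oplus e_y\in\mathcal H$ for all $y\ne x$. This event has probability $2^{-n-1}$ and depends only on the Hamming ball of radius $1$ about $z$. No concept is a centre for two different coordinates.

If $z$ is an $x$-centre, Lemma 2.2 gives $\mathrm{PRD}(\mathcal H_{x,z(x)})\ge n-2$. By Proposition 2.1(2), it suffices to find a coordinate $x$ with an $x$-centre in each half-cube along $x$.

Consider the triples $(x,z,z')$ with $z(x)=0$, $z'(x)=1$, and $z,z'$ at distance at least $3$. Let $Y$ count those for which $z$ and $z'$ are both $x$-centres. There are $(1+o(1))n4^{n-1}$ triples, and in each the two balls are disjoint. Hence $\mathbb EY=(1+o(1))n/16$.

To bound the variance, take two triples involving $c$ distinct concepts. Distinct balls of radius $1$ share at most two concepts, so both triples are counted with probability $O(2^{-cn})$.

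- If $c=4$, the two events are independent unless two of the concepts are within distance $2$. There are $O(n^42^{3n})$ such pairs, and they contribute $o(1)$.
- If $c\le3$, both triples can be counted only if they have the same $x$. There are $O(n2^{cn})$ such pairs, and they contribute $O(n)$.

Thus $\operatorname{Var}Y=O(n)$, and Chebyshev's inequality gives $\Pr[Y=0]=O(1/n)$. □

## 5. Critical densities

**Theorem 5.1.** *There are constants $1=p_0>p_1>p_2>\cdots>0$ such that, for fixed $k\ge1$ and fixed $p\in(0,1)$,*

$$\lim_{n\to\infty}\Pr[\mathrm{Ldim}(\mathcal H(n,p))\ge n-k]=\begin{cases}1&\text{if }p>p_k,\\0&\text{if }p<p_k.\end{cases}$$

*In particular, $\mathrm{Ldim}(\mathcal H(n,p))=n-k$ whp for fixed $p\in(p_k,p_{k-1})$. Moreover $p_k\ge2^{-k}$, $p_2\le\frac12$, and $2^kp_k\to1$ as $k\to\infty$.*

Theorem 2.4 alone would allow the location of the threshold to oscillate with $n$. To exclude this we follow a scheme familiar from percolation, and show that success in one large dimension implies success in all higher ones. Write $q=1-p$.

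**Proposition 5.2.** *There is an absolute constant $m_0$ such that the following holds for all $k\ge1$ and $p\in(0,1)$. If $m\ge\max(m_0,k)$ and $F_m\le q^22^{-m^{3/5}}$, then $F_n\le n^{-4}$ for every $n\ge m$.*

*Proof.* Put $F=F_m>0$, $g=m^{3/5}$ and $w=\lceil\sqrt m\rceil$. Every estimate below holds once $m$ exceeds an absolute constant.

For $m\le n\le m+g/2$, Corollary 3.3 gives $F_n\le2^{-g/2}\le n^{-4}$. For larger $n$ we use (1) and induction. The main task is to bound $S_{n,m}$.

The *core* of an $m$-dimensional subcube $Q$ through $0$ is its set of concepts of weight less than $w$. Call $Q$ *dangerous* if the conditional probability that $Q$ is thin, given the restriction of $\mathcal H$ to its core, is at least $\sqrt F$.

*Step 1: dangerous subcubes are rare.* Let $a$ be the probability that $Q$ is dangerous. A greedy packing gives $L\ge2^m/(m+1)^{2w}$ pairwise disjoint translates of the core inside $Q$.

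Let $\nu$ be the law of $\mathcal H\cap Q$ conditioned on $Q$ being thin. Its relative entropy with respect to the unconditioned law is $\ln(1/F)$. Relative entropy with respect to a product measure is superadditive over disjoint sets of variables, and $\nu$ is translation invariant. So the marginal of $\nu$ on the core has relative entropy at most $\ln(1/F)/L$.

This marginal has density $f=\Pr[Q\text{ thin}\mid\text{core}]/F$, and $\mathbb Ef=1$. Therefore

$$\mathbb E[f\ln f-f+1]\le\frac{\ln(1/F)}{L}.$$

The integrand is nonnegative. When $Q$ is dangerous we have $f\ge F^{-1/2}\ge e^3$, and the integrand is at least $\frac23f\ln f\ge\frac13F^{-1/2}\ln(1/F)$. Since $w\log(m+1)=o(g)$, it follows that

$$a\le\frac{3\sqrt F}{L}\le q\beta,\qquad\text{where }\beta=2^{-m-g/3}.$$

Being dangerous, like being thin, is preserved when concepts are removed from $\mathcal H$. Hence $Q$ is dangerous with probability at most $a/q\le\beta$, conditionally on either of the events $0\in\mathcal H$ and $0\notin\mathcal H$.

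*Step 2: it is unlikely that nearly all subcubes are dangerous.* Let $n>m+g/2$, and put $\rho=n/m$ and $K=\binom nm$. A concept of weight $i\le m$ lies in

$$\binom{n-i}{m-i}\le\rho^{-i}K$$

of the $K$ subcubes of dimension $m$ through $0$. Concepts of larger weight lie in none.

Let $X$ be the fraction of these subcubes that are dangerous. Give each subcube the function equal to $1/\beta$ if it is dangerous and $1$ otherwise. Conditionally on whether $0\in\mathcal H$, each function has mean at most $2$, and Theorem 2.3 applies with $\alpha=\rho/K$. It gives $\mathbb E\beta^{-\rho X}\le2^\rho$. With $\eta=g/(12m)$, Markov's inequality yields

$$\Pr[X\ge1-\eta]\le(2\beta^{1-\eta})^\rho\le2^{-\rho(m+g/5)}=2^{-n-\rho g/5}.$$

Here we used $(1-\eta)(m+g/3)\ge m+2g/9$.

*Step 3: the other subcubes are unlikely all to be thin.* Condition on the restriction of $\mathcal H$ to all concepts of weight less than $w$, and suppose that $X<1-\eta$. Apply Theorem 2.3 to the indicators of thinness, with $\alpha=\rho^w/K$. At least $\eta K$ of them have conditional mean less than $\sqrt F\le\frac12$. So all $K$ subcubes are thin with conditional probability at most $2^{-\eta\rho^w}$. This is at most $2^{-2n}$, because

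$$\rho^{w-1}\ge\left(1+\tfrac12m^{-2/5}\right)^{\sqrt m-1}\ge\exp\left(\tfrac14m^{1/10}\right)\ge\frac{2m}{\eta}.$$

Since $\rho g\ge n^{3/5}$, Steps 2 and 3 give

$$2^nS_{n,m}\le2^{-\rho g/5}+2^{-n}\le\tfrac12n^{-4}.$$

*Step 4: the fans.* Let $m\le j\le n-2$ and $r=n-j$. Then $n\le jr$, so $\binom nr\le(en/r)^r\le(ej)^r$. By (2) and the induction hypothesis,

$$T_{n,j}\le(2e/j^3)^r.$$

The terms with $j\ge n/2$ sum to $O(n^{-6})$, since $r\ge2$. The remaining terms sum to at most $\sum_{r>n/2}2^{-r}$. The total is at most $\frac12n^{-4}$, and (1) completes the induction. □

*Proof of Theorem 5.1.* For $k\ge1$, let $p_k$ be the infimum of the $p\in(0,1]$ for which

$$\limsup_{n\to\infty}\Pr[\mathrm{Ldim}(\mathcal H(n,p))\ge n-k]>0.$$

The assertion for $p<p_k$ holds by definition. Let $p_k<p'<p<1$. By monotonicity, at density $p'$ the event $\mathrm{Ldim}\ge m-k$ on $m$ points has probability bounded away from zero for infinitely many $m$. This event is increasing and invariant under the translations of $C_m$, which act transitively.

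Apply Theorem 2.4 with $N=2^m$ and $\delta=q^22^{-m^{3/5}}$. The required increase in density is $O(m^{-2/5})$, which is eventually less than $p-p'$. So at density $p$ the hypothesis of Proposition 5.2 holds for some large $m$, and $F_n\to0$.

The halving bound gives $p_k\ge2^{-k}$, and Proposition 4.2 gives $p_2\le\frac12$.

*Strict decrease.* Suppose that at most two concepts of $C_m$ are missing from a class, where $m\ge2$. Then in some direction every edge of the cube meets the class, so $\mathrm{Ldim}\ge m-1$. For $k=1$ this gives $F_m\le2^{3m}q^3$. Fixing a large $m$ and taking $q$ small, Proposition 5.2 shows that $p_1<1$.

Next, deleting $s$ coordinates from $\mathcal H(n,p)$ does not increase $\mathrm{Ldim}$, and produces a class distributed as

$$\mathcal H\left(n-s,\;1-(1-p)^{2^s}\right).\tag{7}$$

With $s=1$, this gives $p_{k+1}\le1-\sqrt{1-p_k}<p_k$ for $k\ge1$. The statement for $p\in(p_k,p_{k-1})$ follows; when $k=1$, note that only the full class has $\mathrm{Ldim}=n$.

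*Large $k$.* Fix $\varepsilon\in(0,1)$. Let $p=(1+\varepsilon)2^{-k}$, let $N=2^u$ be the power of two in $[k^{2/3},2k^{2/3})$, and put $m=k+u$. By Chernoff's bound, $\mathcal H(m,p)$ has fewer than $N$ members with probability at most $\exp(-\varepsilon^2N/4)$. Otherwise, choose $N$ of its members at random. They are distributed as the rows of a uniformly random binary $N\times m$ matrix, conditioned on the rows being distinct.

Consider first the unconditioned matrix, and take $u$ disjoint blocks of $\lfloor m/u\rfloor$ columns. Build a decision tree whose $i$th level uses the $i$th block, choosing at each node a column that exactly halves the rows reaching that node. Given the earlier blocks, each column does so independently with probability at least $1/(2\sqrt N)$. The construction therefore fails with probability at most

$$N\exp\left(-\frac{\lfloor m/u\rfloor}{2\sqrt N}\right).$$

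Success implies that the rows are distinct, so conditioning on distinctness only lowers the failure probability.

Success also gives $\mathrm{Ldim}\ge u=m-k$. Hence $F_m\le\exp(-\Omega(k^{2/3}/\log k))$, which is less than $q^22^{-m^{3/5}}$ for large $k$. Proposition 5.2 now gives $p_k\le(1+\varepsilon)2^{-k}$ for all large $k$. □

The projection (7) carries the theorem over to densities that vary with $n$.

**Corollary 5.3.** *Let $\mathcal H=\mathcal H(n,p)$, where $p=p(n)$ satisfies $p2^n\to\infty$. Then whp*

$$\lfloor\log|\mathcal H|\rfloor-2\le\mathrm{Ldim}(\mathcal H)\le\lfloor\log|\mathcal H|\rfloor.$$

*If also $p\to0$, then for each fixed $\varepsilon\in(0,1)$, whp $\mathrm{Ldim}(\mathcal H)\ge\lfloor\log((1-\varepsilon)|\mathcal H|)\rfloor$.*

*Proof.* Put $\mu=p2^n$, so that whp $|\mathcal H|=(1+o(1))\mu$. Suppose that the constants $\lambda$ and $k$ satisfy $1-\exp(-\lambda2^{-k})>p_k$. Let $d=\lfloor\log(\mu/\lambda)\rfloor$, and suppose that $d+k\le n$.

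By (7), the projection of $\mathcal H$ to $d+k$ coordinates is a random class of density at least $1-\exp(-\lambda2^{-k})$. As $d\to\infty$, Theorem 5.1 and monotonicity give $\mathrm{Ldim}(\mathcal H)\ge d$ whp.

For the first assertion take $\lambda=3$ and $k=2$. Then $1-e^{-3/4}>\frac12\ge p_2$ and $d\le n-2$. Whp $|\mathcal H|\le4\mu/3$, so $\lfloor\log|\mathcal H|\rfloor\le d+2$.

For the second take $1<\lambda<1/(1-\varepsilon)$. Since $2^kp_k\to1$, some fixed $k$ is admissible. Since $p\to0$, we have $d+k\le n$ for large $n$. □

So on a typical class of any growing size, the halving algorithm is within two mistakes of the optimal mistake bound. By Theorem 4.1, the constant $2$ cannot be replaced by $0$.

## 6. Sparse classes

At density $\frac12$ the gap between the two dimensions is typically $1$. It grows without bound as the density falls.

**Theorem 6.1.** *Let $\mathcal H=\mathcal H(n,p)$, where $p=p(n)$ and $\mu=p2^n\to\infty$, and put $\kappa=\log(1/p)$. Then whp*

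$$\mathrm{PRD}(\mathcal H)\le\log\mu+(2+\log n)^2.$$

*If moreover $p\to0$ and $\mu\ge\kappa$, then whp*

$$\mathrm{PRD}(\mathcal H)\ge\log\mu+\log\kappa-3\log\log\kappa-6.$$

*Under these further assumptions, whp $(1-o(1))\log\kappa\le\mathrm{PRD}(\mathcal H)-\mathrm{Ldim}(\mathcal H)\le O(\log^2n)$.*

*Proof.* The last assertion follows from the first two, since Corollary 5.3 gives $\mathrm{Ldim}(\mathcal H)=\log\mu+O(1)$ whp.

*Upper bound.* We first prove the following claim by induction on $i$.

> Let $N=2^i$ and let $Q$ be a subcube. There is a list of at most $(2n)^{iN}$ tuples $(Q_1,\dots,Q_N)$ of subcubes of codimension $N-1$ in $Q$ with the following property. For every class $V$ with $\mathrm{PRD}(V\cap Q)\ge N-1$, some listed tuple admits distinct concepts $h_l\in V\cap Q_l$ for $1\le l\le N$.

For $i=0$, list the single tuple $(Q)$. Now suppose that $\mathrm{PRD}(V\cap Q)\ge2N-1$. Given any remaining concept, the recursion lets us fix one free coordinate so as to eliminate that concept while lowering $\mathrm{PRD}$ by at most $1$. After $N$ such steps we reach a subcube $Q'$ of codimension $N$ in $Q$ with $\mathrm{PRD}(V\cap Q')\ge N-1$. Induction gives a listed tuple for $Q'$ and $N$ distinct concepts.

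Start again from $Q$ and take $N$ steps. This time eliminate one of those $N$ concepts at each step, as long as any remains. We reach a subcube $Q''$ of codimension $N$ that contains none of them and has $\mathrm{PRD}(V\cap Q'')\ge N-1$. Apply induction to $Q''$ and concatenate the two tuples.

There are at most $(2n)^N$ choices for each of $Q'$ and $Q''$. The list of all possible concatenations has size at most $(2n)^{2N+2iN}$, which proves the claim.

Put $\ell=\log(2n)$ and $t=\lceil\log\mu+(\ell+1)^2\rceil$. By Proposition 2.1(4) we may assume that $t\le n$. Choose $N=2^i$ with $N-1\le t\le2N-2$, so that $i\le\ell$.

If $\mathrm{PRD}(\mathcal H)\ge t$, then some subcube $Q$ of codimension $t-N+1$ has $\mathrm{PRD}(\mathcal H\cap Q)\ge N-1$. There are at most $(2n)^N$ choices of $Q$. The subcubes in its listed tuples have size $2^{n-t}$, so a given tuple admits distinct members of $\mathcal H$ with probability at most $(\mu2^{-t})^N$. Therefore

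$$\Pr[\mathrm{PRD}(\mathcal H)\ge t]\le\left((2n)^{i+1}\mu2^{-t}\right)^N\le2^{-(\ell+1)N}\to0.$$

*Lower bound.* Put $r=\lfloor\log\kappa-2\log\log\kappa\rfloor$, and choose $j$ with $1.2r\le p2^j<2.4r$. For large $n$ we have $j\ge\kappa$ and

$$n-j>\log\mu-\log(2.4r)\to\infty.\tag{8}$$

We show first that $V=\mathcal H(j,p)$ has $\mathrm{PRD}(V)\ge r-1$ whp. Its size $N$ lies in $[r,3r]$ whp. Given such an $N$, we may treat its members as the rows of a uniformly random binary $N\times j$ matrix, since these rows are distinct whp.

A column has exactly $r$ ones with probability $\binom Nr2^{-N}\ge2^{-r}$. To see the inequality, note that the left side is unimodal in $N$, equals $2^{-r}$ at $N=r$, and is at least $2^{-r}$ at $N=3r$ because $\binom{3r}{r}\ge4^r$ for $r\ge3$. Since $j2^{-r}\ge\log^2\kappa$, whp some column $x$ among the first $\lfloor j/2\rfloor$ has exactly $r$ ones.

Restrict the last $\lceil j/2\rceil$ columns to these $r$ rows. They include all $r$ unit vectors, except with probability at most $r\exp(-\frac12\log^2\kappa)=o(1)$. Apply Lemma 2.2 to $V_{x,1}$, with $z=0$ and with $J$ consisting of one column for each unit vector. Together with Proposition 2.1(3), this gives $\mathrm{PRD}(V)\ge r-1$.

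Now write $C_n=C_{n-j}\times C_j$ and let

$$G=\{y\in C_{n-j}:\mathrm{PRD}(\mathcal H\cap(\{y\}\times C_j))\ge r-1\}.$$

The fibres are disjoint, so $G$ is a random class, and its density is at least $\frac12$ for large $n$. By Proposition 4.2 and monotonicity, whp some decision tree of depth $n-j-2$ has every leaf meeting $G$.

Regard this as a tree on $C_n$. By Proposition 2.1(3), each leaf $Q$ has $\mathrm{PRD}(\mathcal H\cap Q)\ge r-1$. Applying Proposition 2.1(2) level by level gives

$$\mathrm{PRD}(\mathcal H)\ge(n-j-2)+(r-1).$$

The stated bound follows from (8) and the choice of $r$. □

**Remark 6.2** (open questions). For $p=2^{-\gamma n}$ with fixed $0<\gamma<1$, Theorem 6.1 places the gap between $(1-o(1))\log n$ and $O(\log^2n)$. We expect the lower bound to be the true value, but have not proved it. We also leave open the values of the $p_k$, and whether the constant $2$ in Corollary 5.3 can be lowered to $1$ at all densities.

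## 7. Verification

The proofs have not been machine-checked. Apart from textbook facts, they rely on Proposition 2.1(3) and (4) and on Theorems 2.3 and 2.4. The only substantial numerical work is in Proposition 4.2, where every entry can be recomputed from the displayed formulas with a calculator.

No proof uses the census of [1], which therefore provides an independent check. Including the empty class, it lists $1+16+872=889$ classes with $\mathrm{Ldim}\le1$ on four points, in agreement with our value of $F_4$. Its orbit count on five points gives $F_5=10\,510\,649/2^{32}<0.0025$, consistent with our bound $0.0122$.
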